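# A Fair-Coin Proof of the Generalization Bound under the ITID Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Zheng, Sang, Li, Yu and Xu bounds the excess risk under the Independent and Task-Identically Distributed (ITID) assumption by $\epsilon+\gamma/\log 2$. Here $\gamma$ bounds the entropy of a prediction given the task-correlated variables. Their proof minimizes entropy over a simplex and then passes to a surrogate classifier. We replace both steps by one toss of a fair coin. The printed statement is false without corrections, so we first make its quantifier and distributions explicit. We then prove the inequality with its original constant and show that the constant is optimal. A second short argument gives the same inequality for Gibbs classifiers, with entropy measured on the training set only.

## 1 Introduction

Generalization bounds that exploit invariance come in two main kinds. (1) The first partitions the sample space and limits how much the loss varies inside each part [2], [3], [4]. (2) The second measures invariance by an information quantity. The ITID theory of Zheng et al. [1] is of this kind. It splits the variables generating an input into task-correlated variables $G_Y$ and task-uncorrelated variables $G_U$. Its main result [1, Theorem 2] states that, for a large enough sample, the condition $H(\hat Y\mid G_Y)\le\gamma$ on the predictions gives with high probability

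$$
L_D(h)\le \inf_{h'\in\mathcal H}L_D(h')+\epsilon+\frac{\gamma}{\log 2}. \tag{1}
$$

However, this statement has two defects. First, it is asserted for every $h\in\mathcal H$, which is false, whereas its proof concerns empirical risk minimizers. Second, $D$ specifies only the distribution of $(G_Y,Y)$, and this determines neither the entropy nor the risk of a hypothesis that uses $G_U$. If both are computed under a single population distribution, (1) fails even for minimizers on IID data (Example 2). Any proof must therefore be a proof of a corrected statement.

How little is needed to obtain (1) once it is corrected? Take two inputs with the same task-correlated variables and label, and let a fair coin choose which one the hypothesis sees. Whenever the hypothesis distinguishes the two, its prediction carries exactly one bit. Hence it distinguishes them with probability at most $\gamma/\log2$. Taking one input from the training set and the other from the test distribution proves the theorem.

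Our contributions are three-fold:

- **Short proof:** we prove (1) when entropy and risk range over the distributions that the ITID assumption allows (Theorem 2). The only facts about entropy used are that conditioning does not increase it and that a fair coin has entropy $\log2$.
- **Other readings:** we obtain the same inequality for Gibbs classifiers, with entropy under the empirical distribution and an arbitrary uniform convergence bound (Theorem 3). We also obtain it for the ordinary risk when there is no shift at test time (Corollary 1).
- **Sharpness:** small examples show why the corrections are needed, and that the constant in Theorem 2 cannot be lowered.

Section 2 fixes notation and reviews earlier work. Section 3 states the bounds, and Section 4 applies them to a fixed test distribution. Section 5 gives the examples, and Section 6 concludes. The proofs are in the appendix.

## 2 Preliminary and Related Work

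This section sets up the model and then compares our argument with the closest earlier ones.

### 2.1 Notations

As in [1], all variables are discrete. An *exemplar* is a triple $(G_Y,G_U,Y)$, its input is $X=\phi(G_Y,G_U)$, and a hypothesis $h\in\mathcal H$ predicts $\hat Y=h(X)$. We call $Z=(G_Y,Y)$ the *cell* of the exemplar. For a distribution $P$ of exemplars, write

$$
L_P(h)=P[h(X)\ne Y],\qquad \Gamma_P(h)=H_P(h(X)\mid G_Y).
$$

Entropy and $\log$ have the same base. The training set $S$ has $n$ exemplars, empirical distribution $\hat S$ and empirical risk $L_S=L_{\hat S}$. An *ERM* is any minimizer of $L_S$ over $\mathcal H$.

### 2.2 Entropy-based Bounds

The proof in [1] rests on the inequality $1-\max_i p_i\le H(p)/(2\log2)$. This is the Hellman–Raviv bound [5]; see also [6]. It is used to replace $h$ by its most likely prediction given $G_Y$. The replacement alters both the empirical and the expected risk, but [1] pays for it only once, under one distribution. Example 2 exploits this gap.

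We know of no later proof of (1). The shortest variant we know keeps this route and proves the Hellman–Raviv bound by the usual two cases, $\max_i p_i\ge\frac12$ and $\max_i p_i<\frac12$. Our proof of Theorem 2 needs neither that bound nor a surrogate classifier, and it has no optimization or case analysis.

### 2.3 Partition-based Bounds

Separating the error in the cell frequencies from the variation inside cells is the method of Xu and Mannor [2], extended to distribution shift by Zou et al. [3]. Yi et al. [4] bound the effect of correlation shift by an average within-class oscillation of the loss. We borrow this decomposition. What we add is the coin argument, which bounds the variation inside cells by entropy with the exact constant of (1).

Conditioning on a pair so that only a fair bit remains is an old device. It appears in von Neumann's coin extractor [7] and in the supersample of Steinke and Zakynthinou [8]. The final comparison of an ERM with a competitor is standard [9].

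## 3 ITID Assumption and the Generalization Bound

This section first makes the terms of (1) precise, and then states the bound under two readings.

### 3.1 ITID Assumption and Compatible Distributions

**Assumption 1** (ITID [1]). The training exemplars are independent, with distributions $D_1,\dots,D_n$. Under each $D_i$, the cell $Z$ has the same distribution $D$.

Fix a set $\Omega$ of possible exemplars that contains the supports of the training and test distributions. Cells with $D(z)=0$ are ignored throughout.

**Definition 1** (Compatibility and risk). A distribution on $\Omega$ is *compatible* if its $Z$-marginal is $D$. Let $\mathcal P$ be the set of compatible distributions, and put
$$L_D(h)=\sup_{P\in\mathcal P}L_P(h).$$

**Definition 2** (Dependence). The class $\mathcal H$ is *$\gamma$-$G_U$-dependent* if $\Gamma_P(h)\le\gamma$ for all $h\in\mathcal H$ and $P\in\mathcal P$.

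Thus we resolve both ambiguities in the same way, by ranging over everything that $D$ leaves unspecified. A hypothesis is *$G_Y$-determining* if its prediction is a function of $G_Y$. This is the case $\gamma=0$, and then $L_D(h)$ is the usual risk.

### 3.2 Generalization Bound from a Fair Coin

Averaging out $G_U$ turns the loss of $h$ into a function of the cell alone:
$$e_{h,P}(z)=P[h(X)\ne Y\mid Z=z].$$

**Definition 3** (Uniform convergence). A function $m_{\mathcal H}$ is a *uniform convergence bound* if $n\ge m_{\mathcal H}(\epsilon,\delta)$ implies that, with probability at least $1-\delta$,

$$
\Big|\sum_z\big(\hat S(z)-D(z)\big)\,e_{h,P}(z)\Big|\le\epsilon\qquad\text{for all }h\in\mathcal H,\ P\in\mathcal P. \tag{2}
$$

For a $G_Y$-determining class, (2) is exactly the condition $|L_S(h)-L_D(h)|\le\epsilon$ of [1]. The following standard estimate supplies such a bound for every class.

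**Theorem 1.** *Suppose that $G_Y$ takes $T$ values and $Y$ takes $K$ values. With probability at least $1-\delta$, every function $e$ from cells to $[0,1]$ satisfies*

$$
\Big|\sum_z\big(\hat S(z)-D(z)\big)e(z)\Big|\le\sqrt{\frac{TK\ln2+\ln(1/\delta)}{2n}}.
$$

See Appendix A for the proof. The right side is half of that in [1, Theorem 1], so the sample size given there satisfies Definition 3. We can now state the main theorem.

**Theorem 2.** *Suppose that $\mathcal H$ is $\gamma$-$G_U$-dependent, and let $m_{\mathcal H}$ be any uniform convergence bound. If $n\ge m_{\mathcal H}(\epsilon/2,\delta)$, then with probability at least $1-\delta$ every ERM $\hat h$ satisfies*

$$
L_D(\hat h)\le\inf_{h'\in\mathcal H}L_D(h')+\epsilon+\frac{\gamma}{\log2}.
$$

Appendix B contains the whole proof. It uses much less than Definition 2. To bound the risk under a test distribution $P$, it needs the entropy of $\hat h$ under just one distribution: the equal mixture of $P$ and the training set reweighted to have marginal $D$.

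### 3.3 Generalization Bound for Gibbs Classifiers

The conclusion of [1] describes its bound in terms of Gibbs classifiers. This suggests a second reading, in which entropy is computed under one distribution only.

Let $q_h(\cdot\mid g)$ be the distribution of the predictions of $h$ on the training exemplars with $G_Y=g$. If there are none, choose it arbitrarily. The Gibbs classifier draws its prediction from $q_h(\cdot\mid G_Y)$, and its risk is

$$
L_D^{\mathrm{G}}(h)=1-\sum_{g,y}D(g,y)\,q_h(y\mid g).
$$

**Theorem 3.** *Let $m$ be any function such that $n\ge m(\epsilon,\delta)$ implies, with probability at least $1-\delta$, that $|L_S(\psi)-L_D(\psi)|\le\epsilon$ for all classifiers $\psi(G_Y)$. If $n\ge m(\epsilon/2,\delta)$, the following holds with probability at least $1-\delta$. Whenever $\Gamma_{\hat S}(h)\le\gamma$ for all $h\in\mathcal H$, every ERM $\hat h$ satisfies*

$$
L^{\mathrm G}_D(\hat h)\le\inf_{h'\in\mathcal H}L^{\mathrm G}_D(h')+\epsilon+\frac{\gamma}{\log2}.
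$$

*The same holds if every Gibbs classifier is replaced by its majority vote.*

The proof, in Appendix C, keeps the outline of [1] but replaces its entropy minimization by one convexity step.

The two theorems are complementary. Theorem 2 controls the test error of $\hat h$ itself, and we do not claim it for a sample size known to work only for the classifiers $\psi(G_Y)$. Theorem 3 accepts any such sample size, and it controls a classifier derived from $\hat h$.

## 4 Application: Risk under a Fixed Test Distribution

Theorem 2 compares worst-case risks. Its proof also gives comparisons of ordinary risks.

**Corollary 1.** *Suppose that $\mathcal H$ is $\gamma$-$G_U$-dependent.*

*(i) Let $\bar D=\frac1n\sum_iD_i$ and $n\ge2(TK\ln2+\ln(1/\delta))/\epsilon^2$. With probability at least $1-\delta$, every ERM satisfies*
$$
L_{\bar D}(\hat h)\le L_D(\hat h)\le\inf_{h'\in\mathcal H}L_{\bar D}(h')+\epsilon+\frac{\gamma}{\log2}.
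$$

*(ii) On the event of Theorem 2, every ERM and every $P\in\mathcal P$ satisfy*
$$
L_P(\hat h)\le\inf_{h'\in\mathcal H}L_P(h')+\epsilon+\frac{2\gamma}{\log2}.
$$

See Appendix D for the proof. For IID data, part (i) is (1) with the ordinary risk on both sides. The factor 2 in part (ii) is necessary, by Example 4.

## 5 Validation on Toy Tasks

We check that the corrections are needed and that the constants are sharp. In all examples, $\phi$ is the identity and the labels lie in $\{0,1\}$.

### 5.1 Validation of the Corrections

**Example 1** (The quantifier). Let $Y=1$ always, and let $\mathcal H$ consist of the two constant classifiers. Then $\gamma=0$, but the constant $0$ has excess risk $1$. So (1) cannot hold for all $h$.

**Example 2** (Population entropy is not enough). Let $G_Y$ be constant, and let $G_U$ be uniform on $\{1,\dots,N\}$, where $4\mid N$ and $N\ge2n$. Put $Y=1$ exactly when $G_U\le3N/4$, and sample IID. Let $\mathcal H$ consist of the constant $1$ and the indicators of all sets of at most $n$ values of $G_U$. Under the population distribution, each prediction has entropy at most the binary entropy of $n/N$.

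The indicator of the positive training points has empirical risk $0$. With probability $1-(3/4)^n\ge1/4$, the constant $1$ makes a training error. Every ERM is then an indicator and has risk at least $3/4-n/N$, while the constant $1$ has risk $1/4$.

Since $T=1$ and $K=2$, we may take $\epsilon=\delta=1/10$, fix $n$ as large as [1] requires, and let $N\to\infty$. The entropy tends to $0$ and the excess risk tends to $1/2$, contradicting (1).

### 5.2 Validation of the Constants

In the next two examples, $Y=1$ always and $G_U\in\{0,1\}$. We set $G_U=1$ in training and $G_U=0$ under the test distribution $P$. Both examples hold for every $n$, so $\epsilon$ can be arbitrarily small.

**Example 3.** Let $G_Y=1$ with probability $b$, and $G_Y=0$ otherwise. Let $h$ predict $0$ at $(G_Y,G_U)=(1,0)$ and $1$ elsewhere. The class $\{h,1\}$ is $\gamma$-$G_U$-dependent with $\gamma=b\log2$. Both members are ERMs, and
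$$L_D(h)-L_D(1)=b=\gamma/\log2.$$
Hence the constant in Theorem 2 and Corollary 1(i) is optimal.

Here the entropies vanish under $\hat S$, under every $D_i$ and under $P$. Bounding them under these distributions separately therefore cannot control the test error.

**Example 4.** Let $G_Y$ take three values, with probabilities $1-2b,b,b$. On these values, let $h$ predict $(1,G_U,0)$ and let $h'$ predict $(1,1,1-G_U)$. The class $\{h,h'\}$ again has $\gamma=b\log2$. Its members agree in training, so both are ERMs. Yet
$$L_P(h)-L_P(h')=2b=2\gamma/\log2.$$
Hence the constant in Corollary 1(ii) is optimal.

## 6 Conclusion and Future Work

With its quantifier and distributions made explicit, the ITID bound follows from a coin toss and the usual ERM comparison. The $\log2$ in the bound is the entropy of that coin, and the resulting constant is sharp. One further direction is to estimate from data the single mixture entropy that the proof uses. Another is to treat real-valued predictions, where discrete entropy is no longer a useful measure of invariance.

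## Appendix

### A Proof of Theorem 1

This is the usual proof of the Bretagnolle–Huber–Carol inequality. It uses Hoeffding's inequality [10]: the average $V$ of $n$ independent $[0,1]$-valued variables satisfies $\Pr[V-\mathbb EV>t]\le \exp(-2nt^2)$ for $t>0$.

*Proof.* Let $t$ be the stated bound. Outside an event of probability at most $(2^{TK}-1)\exp(-2nt^2)\le\delta$, every nonempty set $A$ of cells satisfies $\hat S(A)-D(A)\le t$. The empty set does so trivially. Taking $A=\{z:\hat S(z)>D(z)\}$ gives

$$
\sum_z\big(\hat S(z)-D(z)\big)e(z)\le\hat S(A)-D(A)\le t .
$$

Replacing $e$ by $1-e$ gives the other sign. ∎

### B Proof of Theorem 2

We begin with the coin argument.

**Lemma 1.** *For every hypothesis $h$ and all $P,Q\in\mathcal P$,*
$$|L_P(h)-L_Q(h)|\le\frac{\Gamma_{(P+Q)/2}(h)}{\log2}.$$

*Proof.* Draw $Z=(G_Y,Y)$ from $D$. Given $Z$, independently draw an input $X_0$ from $P(\cdot\mid Z)$ and an input $X_1$ from $Q(\cdot\mid Z)$. Let $C\in\{0,1\}$ be an independent fair coin. Then $(X_C,Z)$ is distributed as $(X,Z)$ is under $(P+Q)/2$.

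Given $(Z,X_0,X_1)$, the prediction $h(X_C)$ is uniform on two labels if $h(X_0)\ne h(X_1)$, and is constant otherwise. Since conditioning does not increase entropy,

$$
\Gamma_{(P+Q)/2}(h)\ \ge\ H\big(h(X_C)\mid Z,X_0,X_1\big)\ =\ \log2\cdot\Pr[h(X_0)\ne h(X_1)].
$$

The two inputs share the label $Y$, so their losses agree whenever their predictions do. The last probability is therefore at least $|L_P(h)-L_Q(h)|$. ∎

*Proof of Theorem 2.* Define a distribution $Q$ as follows. Draw $Z$ from $D$, and then pick a uniformly random training exemplar in that cell, counting repetitions. If the cell has none, draw from $D_1(\cdot\mid Z)$. Then $Q\in\mathcal P$, and

$$
L_S(h)=\sum_z\hat S(z)\,e_{h,Q}(z),\qquad L_Q(h)=\sum_zD(z)\,e_{h,Q}(z).
$$

Condition (2) is uniform over $\mathcal P$, so it applies to this sample-dependent $Q$. Thus, with probability at least $1-\delta$, we have $|L_S(h)-L_Q(h)|\le\epsilon/2$ for all $h\in\mathcal H$.

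On this event, take any $P\in\mathcal P$ and $h'\in\mathcal H$. Since $(P+Q)/2\in\mathcal P$, Lemma 1 and the minimality of $\hat h$ give

$$
L_P(\hat h)-\frac{\gamma}{\log2}\ \le\ L_Q(\hat h)\ \le\ L_S(\hat h)+\frac\epsilon2\ \le\ L_S(h')+\frac\epsilon2\ \le\ L_Q(h')+\epsilon\ \le\ L_D(h')+\epsilon. \tag{3}
$$

Take the supremum over $P$ and the infimum over $h'$. ∎

### C Proof of Theorem 3

The following inequality is classical [11], [12], and it implies [1, Lemma 1]. We include a short proof.

**Lemma 2.** *Every finite probability vector $p$ satisfies $H(p)\ge2\log2\sum_{i\ne j}p_ip_j$.*

*Proof.* Use natural logarithms and discard zero entries. A point mass gives equality, so assume that all $p_i<1$. The function
$$f(t)=\frac{-\ln t}{1-t}=\int_0^1\frac{ds}{1-s+st}$$
is convex and decreasing on $(0,1)$, because the integrand is. Since $(p_i+p_j)/2\le1/2$ for $i\neq j$,

$$
H(p)=\sum_ip_i(1-p_i)f(p_i)=\sum_{i\ne j}p_ip_j\,\frac{f(p_i)+f(p_j)}2\ \ge\ f(\tfrac12)\sum_{i\ne j}p_ip_j .
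$$

Finally, $f(\frac12)=2\ln2$. ∎

*Proof of Theorem 3.* Fix a sample on which $|L_S(\psi)-L_D(\psi)|\le\epsilon/2$ for all $\psi$. Given $h$, draw $\psi(g)$ from $q_h(\cdot\mid g)$, independently for each $g$. Then $\mathbb E_\psi L_D(\psi)=L_D^{\mathrm G}(h)$. The losses of $h$ and $\psi$ differ only where their predictions do, so Lemma 2 gives

$$
|L_S(h)-\mathbb E_\psi L_S(\psi)|\le\sum_g\hat S(g)\sum_{y\ne y'}q_h(y\mid g)\,q_h(y'\mid g)\le\frac{\gamma}{2\log2}.
$$

Hence $|L_S(h)-L_D^{\mathrm G}(h)|\le\epsilon/2+\gamma/(2\log2)$ for all $h\in\mathcal H$. Apply this to $\hat h$ and to $h'$, and use $L_S(\hat h)\le L_S(h')$.

For the majority vote, let $\psi(g)$ be a mode of $q=q_h(\cdot\mid g)$. Its disagreement rate with $h$ at $g$ is $1-\max_yq(y)\le1-\sum_yq(y)^2$, so the same estimate applies. ∎

### D Proof of Corollary 1

*Proof.* (i) Fix $h'\in\mathcal H$ and put $t=\epsilon/2$. Add the event $L_S(h')>L_{\bar D}(h')+t$ to the $2^{TK}-1$ events of Appendix A. Since $\mathbb EL_S(h')=L_{\bar D}(h')$, Hoeffding's inequality bounds the probability of their union by $2^{TK}\exp(-2nt^2)\le\delta$.

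Outside this union, the first three inequalities of (3) hold for every $P\in\mathcal P$. Therefore every ERM satisfies
$$L_D(\hat h)\le L_{\bar D}(h')+\epsilon+\gamma/\log2.$$
Now let $h'$ run through a sequence whose risks $L_{\bar D}(h')$ decrease to the infimum. The events that this display holds for every ERM are nested, and each has probability at least $1-\delta$. So does their intersection.

(ii) Lemma 1 gives $L_D(h')\le L_P(h')+\gamma/\log2$ for all $h'\in\mathcal H$. Combine this with Theorem 2 and $L_P(\hat h)\le L_D(\hat h)$. ∎
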